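# A Simple Adaptive Algorithm for Non-submodular Maximization with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone set function with continuous generic submodularity ratio $\gamma$ over a matroid on $n$ elements. A theorem of Sun, Xu, Zhang and Zhou gives a $(1-e^{-\gamma^2}-O(\varepsilon))$-approximation in polylogarithmically many adaptive rounds when $\gamma$ is near 1. We give a short proof that yields the ratio $1-e^{-\gamma}-O(\varepsilon)$ in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds for every $\gamma\in(0,1]$. The algorithm has a single loop of queries. It needs no thresholds, no estimation of the multilinear extension and no final rounding.

**Keywords:** Non-submodular optimization · Matroid constraint · Adaptivity · Perturbed leader

## 1 Introduction

A monotone submodular function can be maximized over a matroid within the optimal factor $1-1/e$, either by continuous greedy and rounding [5] or by non-oblivious local search [9]. Balkanski and Singer [2] initiated the study of how many rounds of parallel value queries submodular maximization requires. For a matroid of rank $k$, Balkanski, Rubinstein and Singer [1] obtained $1-1/e-O(\varepsilon)$ in $O(\varepsilon^{-3}\log n\log(k/\varepsilon))$ rounds by *adaptive sequencing*. Comparable bounds appear in [6,8].

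For functions with generic submodularity ratio $\gamma$, Gong et al. [12] combined continuous greedy with a lossy rounding. Lu et al. [15] reached $1-e^{-\gamma}-\varepsilon$ by local search. Fu et al. [10] recently obtained the same ratio from the Poisson exchange process of Ganz Rozenman et al. [11]. These algorithms are sequential.

Sun et al. [17] extended adaptive sequencing to this setting. Their Theorem 1.1 states that, when $\gamma$ is near 1, a $(1-e^{-\gamma^2}-O(\varepsilon))$-approximation can be found with probability $1-o(1)$ in $O(R)$ rounds, where

$$R=\frac{\log n\,\log(k/\varepsilon)}{\varepsilon^{-2}\log n\,\log(1/\gamma)-\varepsilon^{-1}\log(1-\varepsilon)}.$$

Like [1], they nest a filtering loop in a threshold loop, and that loop in continuous greedy. The analysis takes seven lemmas, estimates of the multilinear extension and a Chernoff bound. It ends with a fractional point, and the rounding theorems then invoked were proved for submodular functions.

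### 1.1 Our Contribution

We prove the following theorem from three short lemmas. The only outside results used are two classical facts about matroid bases.

**Theorem 1.1.** *Let $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. For a monotone function with continuous generic submodularity ratio $\gamma$ and any matroid, there is an $O(\varepsilon^{-2}\log(n/\varepsilon))$-adaptive algorithm that makes $\mathrm{poly}(n,1/\varepsilon)$ oracle calls and, with probability at least $1-1/n$, returns a base of value at least $(1-e^{-\gamma}-5\varepsilon)\,\mathtt{OPT}$.*

This implies the theorem of [17]. For the ratio, note that $\gamma\ge\gamma^2$. For the rounds, fix $\varepsilon$. (The constant in $O(R)$ must depend on $\varepsilon$, since already at $\gamma=1$ the number of rounds needed grows polynomially in $1/\varepsilon$ [14].) Then

$$R=\Theta\big(\log(2k)\cdot\min\{\log n,\ 1/\log(1/\gamma)\}\big),$$

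so our $O(\log n)$ rounds are $O(R)$ whenever

$$\log(1/\gamma)=O\big(\log(2k)/\log n\big).\tag{1}$$

The hypothesis that $\gamma$ is near 1 is not quantified in [17]. There, the threshold may grow by a factor $1/\gamma$ about $\varepsilon^{-1}\log n$ times between two multiplications by $1-\varepsilon$. This count gives a net decrease only if $\log(1/\gamma)=O(\varepsilon^2/\log n)$. That range lies inside (1), and on it we save a factor $\log k$. Condition (1) also allows every constant $\gamma$ when $k=n^{\Omega(1)}$.

Some such dependence on $n$ is unavoidable. The appendix shows that for constant $\gamma<1$ and polylogarithmic $k$, no algorithm attains a constant ratio in $O(R)$ rounds. Theorem 1.1 itself places no restriction on $\gamma$.

### 1.2 Technical Overview

The algorithm maintains a distribution over bases. A random walk, which never queries $f$, turns this distribution into one base. The value of that base is bounded below by a linear expression in marginal profits (Lemma 4.1). Choosing the distribution is therefore an online linear optimization problem, with one step per adaptive round.

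This part adapts known ideas. The exchange step and its potential come from [11]. Reductions of this kind to online learning appear in Wan and Zhang [18], Fu et al. [10], and Quinn and Aggarwal [16], and Lemma 4.1 is a time-homogeneous variant of them. Leave-one-out marginals are used in [10], and the exponential weighting comes from [9,19].

A standard regret bound, such as $O(k\sqrt{T\log(n/k)})$ in [10], would require polynomially many rounds. Instead, we score each element by the sum of its past marginal profits, *omitting a random number of the largest ones*, and take the greedy base. Omitting one more term hides the latest round, so the distribution is stable (Lemma 4.2). Omitting $L$ terms costs the entire optimal solution only $L\cdot\mathtt{OPT}$ in the usual greedy inequality, whatever the rank (Lemma 4.3).

Lemma 4.2 follows the perturbed-leader argument of Kalai and Vempala [13], and its aim resembles the multi-scale regret of Bubeck et al. [4]. The ingredient we believe to be new is perturbation by trimming. We know of no earlier $O(\log n)$-round algorithm with this ratio for general matroids, even for $\gamma=1$.

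### 1.3 Organization

Section 2 fixes notation, Sect. 3 describes the algorithm, and Sect. 4 contains the whole proof of Theorem 1.1. Section 5 concludes. The appendix concerns only the meaning of "near 1" and is not used in the proof.

## 2 Preliminaries

Let $f:2^N\to\mathbb R_{\ge0}$ be monotone, with $f(\emptyset)=0$ and $N=[n]$, $n\ge2$. We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, and put $f_S(u)=f(S+u)-f(S)$. For a vector $g\in\mathbb R^N$, let $g(S)=\sum_{u\in S}g(u)$.

The random set $S(p)$ keeps each element of $S$ independently with probability $p$. Thus the multilinear extension $F$ of $f$ satisfies $F(p\mathbf 1_S)=\mathbb E f(S(p))$.

**Definition 2.1.** *An algorithm is $r$-adaptive if it queries $f$ in $r$ rounds of polynomially many queries, each query depending only on the answers of earlier rounds.*

As in [1,17], calls to the independence oracle of the matroid do not count towards adaptivity.

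**Definition 2.2 ([17]).** *The continuous generic submodularity ratio of $f$ is the largest $\gamma\in[0,1]$ such that $\partial_uF(\mathbf x)\ge\gamma\,\partial_uF(\mathbf y)$ for all $u\in N$ and all $\mathbf x\le\mathbf y$ in $[0,1]^N$.*

We use only the consequence

$$f_S(u)\ge\gamma f_{S'}(u)\qquad\text{for all }S\subseteq S'\subseteq N,\ u\in N.\tag{2}$$

For $u\notin S'$ this is the definition at indicator vectors, and for $u\in S'$ the right side is zero.

Let $\mathcal M$ be a matroid of rank $k\ge1$ on $N$. Let $O$ be an optimal solution, which by monotonicity we take to be a base, and let $\mathtt{OPT}=f(O)$. We discard all loops, keeping $n$ as an upper bound on $|N|$. Then $f(\{u\})\le\mathtt{OPT}$ for every $u$.

Given weights on $N$, the *greedy base* is built by scanning the elements in order of non-increasing weight, with ties broken by index, and keeping each element that preserves independence.

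**Proposition 2.1.**

(a) (Edmonds [7]) *The greedy base has maximum weight among all bases. It contains $u$ if and only if $u$ is not spanned by the elements scanned before $u$.*

(b) (Brualdi [3]) *For any bases $A,B$ there is a bijection $\pi_{A,B}:A\to B$ such that $A-a+\pi_{A,B}(a)$ is a base for every $a\in A$.*

By (a), an element stays in the greedy base if its weight is raised and the other weights are lowered, since its set of predecessors can only shrink. The bijection in (b) can be found by bipartite matching.

## 3 The Adaptive Algorithm

We may assume $\gamma\ge\varepsilon$, since otherwise any base satisfies Theorem 1.1. Set

$$L=\lceil\log_{1+\varepsilon}(n/\varepsilon^2)\rceil,\qquad T=\lceil L/\varepsilon\rceil,\qquad m=\lceil k^2/\varepsilon\rceil.$$

The *gain vector* of a set $S$ is defined by

$$g^S(u)=\min_{a\in N}f_{S-a}(u).$$

It can be computed in one round. By (2), $0\le g^S(u)\le f(\{u\})/\gamma\le\mathtt{OPT}/\varepsilon$.

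**Definition 3.1 (Trimmed leader).** *Given nonnegative vectors $g_1,\dots,g_t$, let*

$$w_t(u,l)=\min_{I\subseteq[t],\ |I|\le l}\ \sum_{s\in[t]\setminus I}g_s(u)$$

*be the total gain of $u$ without its $l$ largest terms. In particular, $w_0=0$. Draw $\ell_u\in\{0,\dots,L\}$ independently for each $u\in N$, with $\Pr[\ell_u=l]$ proportional to $(1+\varepsilon)^l$. Let $B_t(\ell)$ be the greedy base for the weights $w_t(u,\ell_u)$. We denote its distribution by $\mathcal D_t$ and put $\mathbf x_t(u)=\Pr_\ell[u\in B_t(\ell)]$.*

The following subroutine makes no queries to $f$.

**Algorithm 1.** Random Exchange

**Input:** a distribution $\mathcal D$ over bases

1. Let $A$ be any base, and draw $J$ uniformly from $\{0,\dots,m-1\}$.
2. Repeat $J$ times:
   - draw a fresh $B\sim\mathcal D$ and, independently, a uniform $a\in A$;
   - set $A\leftarrow A-a+\pi_{A,B}(a)$.
3. Return $A$.

Let $\mu$ be the distribution on $[0,1]$ with density $\gamma e^{\gamma p}/(e^\gamma-1)$. The main algorithm spends one round per iteration.

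**Algorithm 2.** Follow the Trimmed Leader

**Input:** $f$, $\mathcal M$, $\gamma$, $\varepsilon$

1. For $t=1,\dots,T$:
   - set $A_t\leftarrow$ Random Exchange$(\mathcal D_{t-1})$;
   - draw $p\sim\mu$ and set $S_t\leftarrow A_t(p)$;
   - in one round, compute $f(A_t)$ and $g_t\leftarrow g^{S_t}$.
2. Return the best of $A_1,\dots,A_T$.

As in [17], the ratio is part of the input. Since (2) remains true when $\gamma$ is decreased, an unknown ratio can be handled by trying all multiples of $\varepsilon$ in $(0,1]$ in parallel, at a further loss of $\varepsilon$.

## 4 Analysis

We first relate the value of the base returned by Algorithm 1 to the gain of its input distribution.

**Lemma 4.1.** *Let $A$ be the output of Algorithm 1 on $\mathcal D$, let $\mathbf x(u)=\Pr_{B\sim\mathcal D}[u\in B]$, and let $S=A(p)$ with $p\sim\mu$. Then*

$$\mathbb E f(A)\ \ge\ \frac{1-e^{-\gamma}}{\gamma}\Big(\mathbb E\big[\langle g^S,\mathbf x\rangle+\gamma f(S)\big]-\varepsilon\,\mathtt{OPT}\Big).$$

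*Proof.* Put $\varphi(p)=\mathbb E f(A(p))=\mathbb E F(p\mathbf 1_A)$. By the chain rule,

$$\varphi'(p)=\mathbb E\sum_{a\in A}f_{A(p)-a}(a).$$

Fix $p\in(0,1]$ and write $h(X)=F(p\mathbf 1_X)$. For a base $X$ we have $0\le h(X)\le pk\,\mathtt{OPT}$, because $X(p)$ is feasible and is nonempty with probability at most $pk$. Moreover, for $a\in X$ and $u\notin X-a$,

$$h(X-a+u)=h(X-a)+p\,\mathbb E f_{X(p)-a}(u).$$

Let $A'$ be obtained from $A$ by one more exchange, using a fresh $B\sim\mathcal D$. Applying the last identity with $u=\pi_{A,B}(a)$ and with $u=a$ gives

$$\mathbb E[h(A')-h(A)]=\frac pk\,\mathbb E\sum_{a\in A}\Big(f_{A(p)-a}(\pi_{A,B}(a))-f_{A(p)-a}(a)\Big)\ \ge\ \frac pk\Big(\mathbb E\langle g^{A(p)},\mathbf x\rangle-\varphi'(p)\Big).$$

The inequality holds because $f_{A(p)-a}\ge g^{A(p)}$, the map $\pi_{A,B}$ is a bijection onto $B$, and $B$ is independent of $A(p)$.

Since $J$ is uniform, the left side is the average of $m$ consecutive expected increments of $h$ along the walk. These telescope, so it is at most $pk\,\mathtt{OPT}/m\le(p/k)\,\varepsilon\,\mathtt{OPT}$. Hence

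$$\varphi'(p)\ge\mathbb E\langle g^{A(p)},\mathbf x\rangle-\varepsilon\,\mathtt{OPT}.$$

As $\varphi(0)=0$, we also have

$$\mathbb E f(A)=\varphi(1)=e^{-\gamma}\int_0^1\big(e^{\gamma p}\varphi(p)\big)'\,dp=\frac{1-e^{-\gamma}}{\gamma}\ \mathbb E_{p\sim\mu}\big[\varphi'(p)+\gamma\varphi(p)\big].$$

Substituting the bound on $\varphi'$ finishes the proof. □

The next lemma says that the distributions $\mathcal D_{t-1}$ collect almost the trimmed gain of $O$. It holds for every sequence of gains, so it does not matter that the gains depend on earlier choices of the algorithm.

**Lemma 4.2.** *For all $g_1,\dots,g_T\in[0,\mathtt{OPT}/\varepsilon]^N$,*

$$\sum_{o\in O}w_T(o,L)\ \le\ (1+\varepsilon)\sum_{t=1}^T\langle g_t,\mathbf x_{t-1}\rangle+\varepsilon T\,\mathtt{OPT}.$$

*Proof.* The newest term $g_t(u)$ is nonnegative, and it may be either kept or omitted. Therefore

$$w_{t-1}(u,l)\le w_t(u,l)\le w_{t-1}(u,l)+g_t(u),\tag{3}$$

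$$w_t(u,l)\le w_{t-1}(u,l-1)\qquad(l\ge1).\tag{4}$$

Fix $\ell$, and let $M_t$ be the maximum weight of a base under the weights $w_t(u,\ell_u)$. It is attained by $B_t(\ell)$, so (3) gives $M_t\le M_{t-1}+g_t(B_t(\ell))$. Also $M_0=0$ and $M_T\ge\sum_{o\in O}w_T(o,L)$. Summing over $t$ and averaging over $\ell$, we get

$$\sum_{o\in O}w_T(o,L)\le\sum_{t=1}^T\langle g_t,\mathbf x_t\rangle.\tag{5}$$

It remains to replace $\mathbf x_t$ by $\mathbf x_{t-1}$. Suppose that $u\in B_t(\ell)$ and $\ell_u\ge1$. Passing from $(t,\ell)$ to $(t-1,\ell-\mathbf 1_u)$ can only raise the weight of $u$, by (4), and can only lower the other weights, by (3). Thus $u\in B_{t-1}(\ell-\mathbf 1_u)$. The vector $\ell$ is exactly $1+\varepsilon$ times as likely as $\ell-\mathbf 1_u$, and $\Pr[\ell_u=0]\le(1+\varepsilon)^{-L}\le\varepsilon^2/n$. Consequently

$$\mathbf x_t(u)\le(1+\varepsilon)\,\mathbf x_{t-1}(u)+\varepsilon^2/n.$$

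Substitute this into (5) and use $g_t(N)\le n\,\mathtt{OPT}/\varepsilon$. □

The last lemma bounds the cost of trimming.

**Lemma 4.3.** *For all sets $S_1,\dots,S_T$, the gains $g_t=g^{S_t}$ satisfy*

$$\sum_{o\in O}w_T(o,L)\ \ge\ \gamma\sum_{t=1}^T\big(\mathtt{OPT}-f(S_t)\big)-L\,\mathtt{OPT}.$$

*Proof.* Write $O=\{o_1,\dots,o_k\}$ and $O_i=\{o_1,\dots,o_i\}$, and put $d_{t,i}=\gamma f_{S_t\cup O_{i-1}}(o_i)$. By (2), we have both $d_{t,i}\le g_t(o_i)$ and $d_{t,i}\le f_{O_{i-1}}(o_i)$. Since at most $L$ terms are omitted,

$$w_T(o_i,L)\ge\sum_{t=1}^Td_{t,i}-L\,f_{O_{i-1}}(o_i).$$

Now sum over $i$. Both sums telescope: $\sum_i f_{O_{i-1}}(o_i)=\mathtt{OPT}$, and $\sum_i d_{t,i}=\gamma\big(f(S_t\cup O)-f(S_t)\big)\ge\gamma\big(\mathtt{OPT}-f(S_t)\big)$. □

*Proof of Theorem 1.1.* Algorithm 2 uses $T=O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds and $\mathrm{poly}(n,1/\varepsilon)$ oracle calls. Since $L\le\varepsilon T$ and $f\ge0$, Lemmas 4.2 and 4.3 show that in every run

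$$\frac1T\sum_{t=1}^T\big(\langle g_t,\mathbf x_{t-1}\rangle+\gamma f(S_t)\big)\ \ge\ \frac{\gamma-2\varepsilon}{1+\varepsilon}\,\mathtt{OPT}\ \ge\ (\gamma-3\varepsilon)\,\mathtt{OPT}.$$

Apply Lemma 4.1 to iteration $t$, conditionally on the earlier iterations, which determine $\mathcal D_{t-1}$. Taking expectations and averaging over $t$ gives

$$\mathbb E\max_t f(A_t)\ \ge\ \frac{1-e^{-\gamma}}{\gamma}\,(\gamma-4\varepsilon)\,\mathtt{OPT}\ \ge\ (1-e^{-\gamma}-4\varepsilon)\,\mathtt{OPT}.$$

Let $c=1-e^{-\gamma}-5\varepsilon$. We may assume $c\,\mathtt{OPT}>0$. If the output has value at least $c\,\mathtt{OPT}$ with probability $q$, then its expected value is at most $(c+q)\,\mathtt{OPT}$. Hence $q\ge\varepsilon$. Run $\lceil\varepsilon^{-1}\ln n\rceil$ independent copies in parallel and return the best base. This adds no rounds and fails with probability at most $1/n$. □

## 5 Conclusions

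A random exchange walk driven by trimmed sums of marginal profits gives a $(1-e^{-\gamma}-O(\varepsilon))$-approximation in $O(\varepsilon^{-2}\log(n/\varepsilon))$ adaptive rounds. This proves the theorem of [17] with a better ratio and with a base as output. The walk calls the independence oracle sequentially, and we have not tried to minimize the number of these calls.

## Appendix: Why "Near 1" Must Depend on $n$

For constant $\varepsilon$ and $\gamma<1$, and for $k=O(\log^3n)$, we have $R=O(\log\log n)$. The following variant of the layered lower bound of [2] rules out so few rounds.

**Proposition A.1.** *Fix $\alpha,\gamma\in(0,1]$. There is $k=O(\log^3n)$ such that finding an $\alpha$-approximation with probability at least $1/2$, for functions of ratio $\gamma$ under the constraint $|S|\le k$, requires $\Omega(\log n/\log\log n)$ rounds.*

*Proof.* Put

$$\delta=\frac\alpha3,\qquad b=\lceil\ln^2n\rceil,\qquad k=\Big\lceil\frac{b\ln n}{\delta}\Big\rceil,\qquad \rho=\frac{\delta}{2k},\qquad r=\Big\lfloor\frac{\ln n}{2\ln(1/\rho)}\Big\rfloor.$$

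Let $N_0=N$ and $N_{i+1}=N_i(\rho)$. For $1\le j\le r$, define the monotone submodular function

$$f^{(j)}(S)=\min\Big\{k,\ \ \delta|S|+\sum_{i=0}^{j-1}\min\big\{b,\,|S\cap(N_i\setminus N_{i+1})|\big\}+|S\cap N_j|\Big\}.$$

The instance is $f=f^{(r)}$. The size of $N_r$ is binomial with mean at least $\sqrt n$, so $\mathtt{OPT}=k$ with probability $1-o(1)$.

We have $f(S)=f^{(j)}(S)$ unless $|S|<k/\delta$ and $|S\cap N_j|>b$. For a set $S$ determined by $N_0,\dots,N_{j-1}$, this exception has probability at most $(\rho k/\delta)^b=2^{-b}$.

Take an algorithm with $r-1$ rounds and a polynomial query budget, and fix its random choices. Simulate it within this budget, answering round $j$ by $f^{(j)}$. The queries of round $j$ are then determined by $N_0,\dots,N_{j-1}$, and the output by $N_0,\dots,N_{r-1}$. By a union bound, with probability $1-o(1)$ the simulation coincides with the true run and the output meets $N_r$ in at most $b$ elements. Its value is then at most $\delta k+(r+1)b\le2\delta k$.

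To make the ratio exactly $\gamma$, add two new elements that contribute an additional $0$, $\gamma$ or $1+\gamma$ when none, one or both are chosen. This changes every value by at most 2, and $2\delta k+2<\alpha k$ for large $n$. Finally, $r=\Omega(\log n/\log\log n)$. □
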